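# A short proof that path-block-cycle inequalities define facets of the equicut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equicut polytope of $K_{2p+1}$ is the convex hull of the incidence vectors of the cuts with shores of sizes $p$ and $p+1$. De Souza and Laurent showed that a path-block-cycle with parameters $t,r,q\ge2$ supports a facet of this polytope when it has $p+2+(r-1)(q-1)$ nodes. We give a short, self-contained proof. The inequality is a sum over $r$ cycles, and we place the nodes on a circle so that all these cycles are convex polygons. Every half of the circle then gives a tight cut, and comparing consecutive halves yields flow conservation for the coefficients on the support. In a separate argument we reprove their three suspended-tree theorems, assuming only that the tree has the prescribed size and is not a star.

## 1. Introduction

Let $K_{2p+1}=(V,E)$ be the complete graph on $2p+1$ nodes. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges between its two *shores* $U$ and $V\setminus U$. It is an *equicut* when $|U|\in\{p,p+1\}$. We identify a cut with its incidence vector. The convex hulls of the cuts and of the equicuts are the *cut polytope* $P_C$ [1] and the *equicut polytope* $P_{EC}$. Facets of $P_{EC}$ serve as cutting planes for the NP-hard problem of finding an equicut of least weight.

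The study of $P_{EC}$ goes back to Conforti, Rao and Sassano [3, 4], who obtained a facet from every cycle on $p+2$ nodes. De Souza and Laurent [5] extended this facet in two directions, to path-block-cycles and to suspended trees. Ferreira et al. [7] found more general path-block-cycle inequalities that are valid for node-capacitated partitioning polytopes. Sørensen [8] gave facet conditions for multicut and bisection polytopes when the cycles have two common nodes.

Our main subject is the path-block-cycle theorem [5, Theorem 3.4], restated below as Theorem 3.3. The only earlier proof of the full statement that we know is the original one. It determines the coefficients of an equation of the face in eight steps. The first four treat the edges outside the support by means of node-assignment procedures and a balancing rule, and the reader is left to check that the resulting cuts are tight. The other four treat the support.

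We replace these procedures by one observation: a line crosses a convex polygon at most twice. It supplies a large family of tight equicuts at once, and with them a balance equation at every node. Interchanging two nodes of the drawing settles the edges outside the support. On the support, the balance equation is flow conservation.

Several ingredients are borrowed. We use the standard indirect method for facets, as [5] does. Lemma 2.1(ii) is a special case of an exchange lemma of [3] (see [5, Lemma 5.1]). Cycles running through all the blocks are already used in [5], and circular intervals are familiar as tight cuts from the clique-web inequalities [6]. What we add is the simultaneous convex drawing of these cycles and the flow argument that comes with it. Everything we need is proved below.

We write $x(F)=\sum_{e\in F}x_e$ for an edge set $F$, and $\pi(v,A)=\sum_{u\in A}\pi_{vu}$ for a node set $A$ and $v\notin A$. Section 2 contains two elementary lemmas. Section 3 presents the path-block-cycle inequalities and Section 4 the suspended-tree inequalities; the two are independent. The facet proofs are in Section 5, and Section 6 has some final comments.

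## 2. Some preliminary results

Every equicut satisfies
$$x(E)=p(p+1).\tag{1}$$
Fix an inequality $ax\ge a_0$ that is valid for $P_{EC}$. A *root* is a set $U$ of $p$ or $p+1$ nodes whose cut satisfies $ax=a_0$. A *root equation* is an equation $\pi x=\pi_0$ satisfied by the cuts of all roots. A *split at* a node $v$ is a partition of $V\setminus\{v\}$ into two roots, necessarily both of size $p$.

**Lemma 2.1.** *Let $\pi x=\pi_0$ be a root equation and $(A,B)$ a split at $v$.*

*(i) We have $\pi(v,A)=\pi(v,B)$.*

*(ii) If exchanging $u\in A$ with $w\in B$ gives another split at $v$, then $\pi_{vu}=\pi_{vw}$.*

**Proof.** Both $\delta(A)$ and $\delta(B)$ have $\pi$-weight $\pi_0$. Cancelling the edges between $A$ and $B$ gives (i). The exchange alters $\pi(v,A)-\pi(v,B)$ by $2(\pi_{vw}-\pi_{vu})$, which gives (ii). ∎

**Lemma 2.2.** *Suppose that the entries of $a$ are not all equal, and that every root equation is a linear combination of $ax=a_0$ and (1). Then $ax\ge a_0$ defines a facet of $P_{EC}$, of dimension $|E|-2$.*

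**Proof.** The face has dimension at least $|E|-2$ by hypothesis, and $\dim P_{EC}\le|E|-1$ by (1). If the face were all of $P_{EC}$, then Lemma 2.1(ii) would give $a_{vu}=a_{vw}$ for all distinct $u,v,w$, and the entries of $a$ would all be equal. ∎

## 3. Path-block-cycle inequalities

**Definition 3.1** ([5]). Let $t,r,q\ge2$. Take $t$ node-disjoint *blocks*, where block $i$ consists of $r$ internally disjoint paths of length $q$ from a node $s_i$ to a node $d_i$. Adding the $t$ *links* $d_is_{i+1}$, with indices modulo $t$, gives the *path-block-cycle* $PBC(t,r,q)$.

Let $H=PBC(t,r,q)$ be a subgraph of $K_{2p+1}$. By a *path* of $H$ we always mean one of the $tr$ paths in the definition. The nodes of $H$ are *inner*. The other nodes are *outer* and form a set $O$. Put
$$m=q-1,\qquad k=(r-1)m+1,$$
so that each path has $m$ interior nodes and $k\le rm$. The size condition of [5] is
$$|O|=p-k,\quad\text{or equivalently}\quad |V(H)|=p+k+1.\tag{2}$$
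Since $|V(H)|=t(rm+2)\ge rm+k+4$, it implies $p\ge rm+3$ and $|O|\ge3$.

Let $E_1$ be the set of edges of the paths and $E_r$ the set of links. The *path-block-cycle inequality* is
$$ax:=x(E_1)+r\,x(E_r)\ \ge\ 2r.\tag{3}$$
A *tour* is a cycle formed by all the links and one path from each block. If $C_j$ is the tour that uses the $j$th path of every block, then
$$ax=x(C_1)+\dots+x(C_r).\tag{4}$$

**Proposition 3.2.** *Assume (2). A cut whose smaller shore has $p-\ell$ nodes satisfies $ax\ge2(r-\ell)$. In particular, (3) is valid for $P_{EC}$.*

**Proof.** If the cut meets every $C_j$, it meets each at least twice, and (4) gives $ax\ge2r$. Otherwise one shore contains a tour, and hence all the nodes $s_i,d_i$. The other shore has at least $p-\ell-|O|=k-\ell>(r-\ell-1)m$ inner nodes. It therefore meets at least $r-\ell$ paths, and each of these is cut at least twice. ∎

We can now state the main theorem, which is proved in Section 5.

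**Theorem 3.3** (de Souza and Laurent [5]). *Let $t,r,q\ge2$, and let $PBC(t,r,q)$ be a subgraph of $K_{2p+1}$ satisfying (2). Then (3) defines a facet of $P_{EC}$, of dimension $|E|-2$.*

The companion result for the cut polytope follows, as in [5], by exhibiting one more tight cut.

**Corollary 3.4** ([5, Theorem 3.6]). *Under the same hypotheses, $x(E)-ax\le p(p+1)-2r$ defines a facet of $P_C$.*

**Proof.** A cut whose smaller shore has $p-\ell$ nodes has $p(p+1)-\ell(\ell+1)$ edges. As $\ell(\ell+1)\ge2\ell$, validity follows from Proposition 3.2. The face contains the facet of Theorem 3.3. It also contains the cut whose shore consists of $O$ and the interior nodes of $r-1$ paths, for which $\ell=1$ and $ax=2r-2$. This cut violates (1), so the face has dimension at least $|E|-1$. The face is proper because it misses the empty cut. ∎

## 4. Suspended-tree inequalities

The remaining three families of [5] can be treated together. The idea of suspending a tree is due to Boros and Hammer [2].

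Let $h\in\{0,1,2\}$ and let $T$ be a tree on $p+1-h$ nodes of $K_{2p+1}$. Choose distinct nodes $u_0,u_1,\dots,u_{2h+1}$ outside $T$, and order $D=\{u_1,\dots,u_{2h+1}\}$ cyclically. In this setting $O$ denotes the set of the remaining $p-2-h=|V(T)|-3$ nodes. Put
$$\omega x=x(E(T))+\sum_{v\in V(T)}(2-\deg_Tv)\,x_{u_0v}.$$
The inequalities for $h=0,1,2$ are, respectively,
$$\omega x\ge2,\tag{5}$$
$$\omega x-x_{u_1u_2}-x_{u_2u_3}-x_{u_1u_3}\ge0,\tag{6}$$
$$\omega x+\sum_{i=1}^5\left(x_{u_iu_{i+1}}-x_{u_iu_{i+2}}\right)\ge0.\tag{7}$$
A *half* of $D$ is a set of $h$ or $h+1$ cyclically consecutive nodes of $D$. For $h=0$ the halves are $\emptyset$ and $D$. Subtrees are understood to be nonempty.

**Proposition 4.1** ([5]). *Inequalities (5)–(7) are valid for $P_{EC}$. A set $U\not\ni u_0$ of $p$ or $p+1$ nodes is a root if it meets $T$ in a subtree and $D$ in a half.*

**Proof.** Let $x$ be an equicut with shore $U\not\ni u_0$, and let $S=U\cap V(T)$ induce a forest with $c$ components. The degrees in $S$ count each edge of this forest twice and each tree edge leaving $S$ once. Hence $\omega x=2|S|-2(|S|-c)=2c$.

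If $U\cap D$ is a half, then $U$ has at most $p-1$ nodes in $D\cup O$, so $c\ge1$. This settles (5). In (6) and (7), the terms on $D$ sum to $-2$ when $U\cap D$ is a half, and to $0$ or $2$ otherwise. Both assertions follow. ∎

A *star* is a tree in which one node is adjacent to all the others.

**Theorem 4.2.** *Let $h\in\{0,1,2\}$, and let $T$ be a tree on $p+1-h$ nodes that is not a star. Then the corresponding inequality (5), (6) or (7) defines a facet of $P_{EC}$.*

This contains Theorems 4.3, 4.5 and 4.7 of [5]. There it is assumed in addition that $p\ge5$ for (6). For (7) it is assumed that $p\ge6$ and that deleting any node of $T$ leaves a component with at least three nodes.

## 5. Proofs

**Proof of Theorem 3.3.** Let $\pi x=\pi_0$ be a root equation of (3). By Lemma 2.2, it suffices to express it as a combination of (1) and $ax=2r$.

A *layout* is an arrangement of $V$ around a circle in which the blocks $1,\dots,t$ follow one another clockwise and, within block $i$, each path appears in its own order from $s_i$ to $d_i$. The paths of a block may be interleaved in any way, and the outer nodes may be inserted anywhere.

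In a layout every tour is a convex polygon, so it has at most two edges leaving any set of consecutive nodes. By (4) and the validity of (3),

> any $p$ consecutive nodes of a layout form a root.

In particular, the $p$ nodes $A(v)$ following a node $v$ and the $p$ nodes $B(v)$ preceding it form a split at $v$. We call these sets the two *sides* of $v$.

*(a) The edges outside $H$.* We claim that
$$\pi_{vu}=\pi_{vo}\qquad\text{whenever } uv\in E\setminus E(H)\text{ and } o\in O\setminus\{u,v\}.\tag{8}$$
By Lemma 2.1(ii), it is enough to find a layout that has $u$ and $o$ on different sides of $v$ and remains a layout when $u$ and $o$ trade places.

Suppose first that no tour contains both $u$ and $v$. Then one of them is outer, or they are interior to different paths of one block. In either case there is a layout in which $o,v,u$ are consecutive, and reversing these three nodes gives another layout.

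Now suppose that a tour $C$ contains both $u$ and $v$. We shall place them opposite each other. They divide $C$ into two arcs, each with at least two edges. No two links are adjacent, so we can pick an edge $e\in E_1$ on one arc and an edge $e'\in E_1$ on the other. We may assume that these lie in different blocks: otherwise take an edge of $C$ in another block, and let it replace whichever of $e,e'$ is on its arc.

Lay out the inner nodes so that the $(r-1)m$ nodes of the block of $e$ that are not on $C$ lie between the ends of $e$, and likewise for $e'$. Each of the two open arcs of the circle between $u$ and $v$ also contains a node of $C$, and so has at least $k$ nodes. Together they have $p+k-1$ nodes by (2), so each has at most $p-1$. Use the nodes of $O\setminus\{o\}$ to fill both arcs up to exactly $p-1$ nodes, and put $o$ next to $u$. Then $u$ and $o$ are on different sides of $v$ and may trade places. This proves (8).

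Fix two outer nodes $o,o'$ and put $\gamma=\pi_{oo'}$. By (8), $\pi_{ov}=\pi_{oo'}=\gamma$ for every $v\ne o$. By (8) again, $\pi_{vu}=\pi_{vo}=\gamma$ for every other edge $uv$ outside $H$. Subtracting $\gamma$ times (1), we may assume that $\pi$ vanishes outside $H$.

*(b) The edges of $H$.* Take any layout and orient the tours clockwise. An edge of $H$ can pass over only outer nodes and interior nodes of the other paths of its block. There are at most $(p-k)+(k-1)=p-1$ such nodes. Hence the edges leaving a node $v$ end in $A(v)$, and those entering $v$ start in $B(v)$. The equation
$$\pi(v,A(v))=\pi(v,B(v))$$
of Lemma 2.1(i) therefore says that $\pi$ obeys flow conservation at every node. Thus $\pi$ has a constant value $\alpha_P$ along each path $P$, and its value on the link leaving a block is the sum of $\alpha_P$ over the paths of that block.

Finally, take the interior nodes of any $r$ paths and add $p-rm$ outer nodes, which is possible because $k\le rm\le p$. The resulting equicut meets $H$ exactly in the first and last edges of these paths. We thus have a root, and $2\sum\alpha_P=\pi_0$, the sum being over the chosen paths. This holds for every choice of $r$ among the $tr>r$ paths, so all $\alpha_P$ equal $\lambda:=\pi_0/(2r)$. Every link then has value $r\lambda$, and $(\pi,\pi_0)=\lambda(a,2r)$. ∎

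**Proof of Theorem 4.2.** Let $\pi x=\pi_0$ be a root equation and put $X=V(T)\cup\{u_0\}$. Since $T$ is not a star, $|V(T)|\ge4$ and $O\ne\emptyset$. Call a partition of $X$ into two parts *good* if the part avoiding $u_0$ induces a subtree.

Consider three nodes $u,v,w$. Suppose that the other nodes can be divided into two sets of size $p-1$ so that, however $u,v,w$ are added to these sets, the partition of $X$ is good and $D$ is divided into halves. Then Proposition 4.1 and Lemma 2.1(ii) show that $\pi$ is constant on the triangle $uvw$.

The nodes of $O$ can be used as filling, so it suffices to divide the other nodes of $X\cup D$ into two sets of size at most $p-1$. We have $|X\cup D|=p+h+3$. Each set therefore needs at least $h+2$ nodes if the triangle has two nodes in $X\cup D$, and at least $h+3$ if it has one. We use three kinds of triangles.

*(a) $v\in X$, $u\in D$, $w\in O$.* Divide $X\setminus\{v\}$ into sets $X_1,X_2$ of size at least two, so that adding $v$ to either gives a good partition. For $v\in V(T)$, take $X_1=\{y,z\}$, where $v,y,z$ is a path in $T$. For $v=u_0$, take the two components left by deleting an edge of $T$ that joins two non-leaves. Both choices are possible because $T$ is not a star. Add the $h$ nodes following $u$ in $D$ to $X_1$, and the $h$ nodes preceding it to $X_2$. Thus $\pi$ is constant on each such triangle, and so has a single value $\gamma$ on all edges between different sets among $X,D,O$.

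*(b) $v\in X$ and $u,w\in O$.* Here $|V(T)|=|O|+3\ge5$, so one of the sets $X_1,X_2$ from (a) has at least three nodes. Add a half of size $h$ to it, and the complementary half to the other set. This gives $\pi_{uw}=\gamma$.

*(c) $u,v$ nonadjacent nodes of $T$, and $w\in O$.* Let $X_1$ be the interior of the path from $u$ to $v$ in $T$, and let $X_2$ be the rest of $X\setminus\{u,v\}$. Both sets are nonempty, and one has at least two nodes. Add a half of size $h$ to that one, and the complementary half to the other. This gives $\pi_{uv}=\gamma$.

After subtracting $\gamma$ times (1), the vector $\pi$ is supported on $E(T)$, the edges from $u_0$ to $T$, and the edges within $D$. Let $f(S)$ be the $\pi$-weight of $\delta(S)$, so that
$$2\pi_{uv}=f(\{u\})+f(\{v\})-f(\{u,v\}).\tag{9}$$
Let $S$ consist of one node or two adjacent nodes of $T$, and let $I$ be a half of size $h+1$. Then $S\cup I\cup O$ is a root, so $f(S)+f(I)=\pi_0$. Hence $f(S)$ has the same value $2\lambda$ for all such $S$. By (9), $\pi=\lambda$ on $E(T)$, and then $f(\{v\})=2\lambda$ gives $\pi_{u_0v}=(2-\deg_Tv)\lambda$. Since $f(I)=f(D\setminus I)$, the function $f$ equals $\pi_0-2\lambda$ on every half.

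For $h=0$ the empty half gives $\pi_0=2\lambda$. For $h\ge1$ the set $D\cup O$ is a root, so $\pi_0=0$. If $h=1$, then (9) gives $\pi=-\lambda$ on the triangle $D$. If $h=2$, then $(D\setminus\{u_i\})\cup O$ is also a root, so $f(\{u_i\})=0$, and (9) gives $\pi_{u_iu_{i+1}}=\lambda$. The two chords at $u_i$ then have total weight $-2\lambda$. The five chords form an odd cycle, so each has weight $-\lambda$.

In every case the equation is $\lambda$ times the one obtained from the inequality, and Lemma 2.2 applies. ∎

## 6. Concluding remarks

The circular drawing explains the size condition (2). This condition says that an edge of $H$ can be made to pass over $p-1$ nodes of a layout, but no more. Adjacent nodes therefore always lie on the same sides of each other, which gives flow conservation. Nonadjacent nodes can be moved from one side to the other, which forces all the edges outside the support to have a common coefficient.
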